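# Causal Discovery from Measurement and Mechanistic Anomalies: Exact Identifiability for Unbranched Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Root cause analysis usually starts from a known causal graph and known normal behaviour. In practice, both must be learned from data in which some values were misrecorded and others were produced by a broken mechanism. In this paper, we determine what one such distribution reveals when the graph, mechanisms, anomaly rates and outlier densities are all unknown. Outliers may overlap the normal data completely. We assume *unbranched* mechanisms, a dense nonparametric class that includes polynomials and tanh networks with Gaussian noise. We also assume faithfulness conditions, mechanistic outliers that differ in law from normal values, and at least three nodes per connected component. Under these assumptions we characterize exactly when two models generate the same distribution. Unlabeled mechanistic anomalies at internal nodes orient every edge that labeled experiments on those nodes would orient. If they are known to occur at all internal nodes, they determine the whole graph. All rates and outlier densities are identified, apart from explicit ambiguities at sources, at sinks and at one kind of edge. Given the causal order and suitable sparsity and non-degeneracy conditions, the same method identifies causal effects under hidden confounding.

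## 1 Introduction

A value can be unusual because it was written down wrongly, or because the system that produced it misbehaved. Suhr, Kaltenpoth and Vreeken [1] call these *measurement* and *mechanistic* anomalies. They model them as hidden interventions on a recorded value and on the underlying variable. Only the second kind reaches the descendants, and their method uses this to tell the two apart.

Their identifiability theorem takes the graph, the mechanisms and the outlier densities as given, and recovers the anomaly rates in generic polynomial Gaussian models. In the unsupervised setting that motivates them, none of the three is given. They find that errors in the learned graph limit their method, and they leave open whether anomalies could help to learn it.

A Gaussian chain $X_1\to X_2\to X_3$ shows why they might. Clean data cannot distinguish this chain from its reversal. Mechanistic anomalies at $X_2$ create a subpopulation in which $X_2$ is independent of $X_1$ but still drives $X_3$, which indicates the direction. This subpopulation is unlabeled, however, and its outlier density is an unknown function. It is also mixed with measurement errors, which destroy the conditional independences of the chain. Quite different models could therefore explain the same data.

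We make three contributions. (i) For a dense class of mechanisms, and under the regularity conditions of Section 3, we describe exactly which models are observationally equivalent (Theorem 4.2). (ii) We derive conditions under which the whole graph and the Bayes-optimal root cause classifier are identified (Corollaries 4.3 and 4.4). (iii) For a known causal order, we give conditions under which anomalies identify causal effects despite hidden confounders (Theorem 4.5). All results concern the population distribution.

## 2 Related Work

Root cause analysis typically uses causal knowledge to explain outliers [1, 2]. Two recent papers go in the other direction. Orchard, Faller and Janzing [3] use an outlier sample to test a candidate graph. Bodik and Thams [4] use heavy tails to identify confounded effects. We need neither tail conditions nor knowledge of which samples are anomalous.

Kumar and Sinha [5] separate mixtures of interventions when the unperturbed model is available. The closest discovery result is by Kumar, Shiragur and Uhler [6]. They unmix single-node interventions in linear Gaussian models and, given additional observational data, recover the interventional Markov equivalence class. They prove finite-sample guarantees, which we do not. Their model has no measurement anomalies, and its components are Gaussian. Our mechanisms and outlier densities are nonparametric, and we have no clean sample.

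Measurement anomalies are a form of cellwise contamination [7]. Existing results on discovery under measurement error rely, for example, on linearity [8] or on knowledge of the error process [9]. Here the errors are unknown and must be distinguished from unknown interventions.

Identifiability of finite mixtures is classically a question of linear independence [10]. Fraiman, Moreno and Ransford [11] obtain linear independence of measures from Borel's theorem on exponentials of entire functions [12]. We also start from Borel's theorem, in its punctured-disc form (see [13]). The function class that we use comes from complex dynamics [14], and Fefferman [15] used complex continuation to identify tanh networks. Ordinary linear independence does not suffice for our problem. The coefficients are unknown functions, and measurement errors add marginal densities that need not belong to the class.

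## 3 Causal Model

Let $X^*=(X_1^*,\dots,X_d^*)$ be real latent variables and $X$ their recorded values. For a DAG $G$, write $\mathrm{pa}(j)$ for the parents of $j$ and $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$. A node is *internal* if it is neither a source nor a sink. For a joint density $F$, we write $F_B$ for its marginal on $B$. Identities between densities hold almost everywhere.

### 3.1 Anomaly-free Causal Model

Each node has a mechanism $p_j(x_j\mid x_{\mathrm{pa}(j)})$. Some restriction is necessary, since otherwise every mechanistic anomaly could be declared part of the normal mechanism. Ours is motivated by the fact that the logarithm of a mixture typically has complex branch points.

**Definition 3.1 (Unbranched and pure functions).** A real-analytic function $H:\mathbb R^d\to\mathbb R$ is *unbranched* if, whenever all arguments but one are fixed at real values, it extends holomorphically to $\mathbb C\setminus E$ for some closed countable set $E\subset\mathbb C$ disjoint from $\mathbb R$. A function is *pure* if it equals $Re^H$, where the *exponent* $H$ is unbranched and $R$ is a finite sum of products of measurable univariate functions.

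Polynomials, $\exp$, $\sin$, $\tanh$ and the sigmoid are unbranched. So are sums and products of unbranched functions, and compositions $\sigma\circ H$ with univariate unbranched $\sigma$. The last claim holds because a nonconstant holomorphic function has countable fibres. Hence feed-forward networks of any depth with these activations are unbranched.

**(A1) Unbranched mechanisms.** All $p_j$ are positive. For every non-source $j$, the mechanism $p_j=R_je^{H_j}$ is a pure function of $x_{\mathrm{fa}(j)}$, and $\partial_k\partial_jH_j\not\equiv0$ for every parent $k$.

Source densities are otherwise unrestricted.

**Proposition 3.2 (Scope of (A1)).** *The following mechanisms satisfy (A1).*

1. *$X_j^*=f+e^{\ell}U$, where $U$ is standard Gaussian, $f$ and $\ell$ are unbranched functions of the parents, and each parent enters $f$ or $\ell$.*
2. *$X_j^*=\sum_kf_k(X_k^*)+U$, where each $f_k$ is unbranched and nonconstant, and $U$ is a finite mixture of Gaussians with a common variance.*

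*Moreover, every density that factorizes over $G$ is an $L^1$-limit of products of mechanisms satisfying (A1).*

### 3.2 Mechanistic and Measurement Anomalies

We follow [1]. With probability $\pi_j\in[0,1)$, the variable $X_j^*$ is drawn from an outlier density $g_j$ instead of its mechanism. With probability $\omega_j\in[0,1)$, the record $X_j$ is drawn from a density $h_j$ instead of being equal to $X_j^*$. All indicators and outlier draws are independent. The latent and observed densities are

$$
Q=\prod_jk_j,\qquad k_j=(1-\pi_j)p_j+\pi_jg_j,\qquad P=T_1\cdots T_d\,Q,
$$

where $(T_jF)(x)=(1-\omega_j)F(x)+\omega_jh_j(x_j)\int F\,dx_j$.

Two ambiguities are immediate. At a source, a mechanistic anomaly only changes the source density, so we absorb it into $p_j$. At a sink, the two types have the same effect [1]. There we count both as measurement anomalies, replacing $\omega_jh_j$ by $\omega_jh_j+(1-\omega_j)\pi_jg_j$.

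We work in this *reduced form*, in which $\pi_j=0$ at sources and sinks. We call $N=\prod_jp_j$ the *baseline density* and $I=\{j:\pi_j>0\}$ the set of *active* nodes. A model is *regular* if it satisfies (A1) and the following.

**(A2) Faithfulness.** $N$ is faithful to $G$, and adjacent variables are dependent under $P$.

**(A3) Outliers differ from normal values.** $g_j\neq N_j$ for all $j\in I$.

**(A4) No tiny components.** Every connected component of $G$ has at least three nodes.

The outlier densities need not be smooth, have moments, or be separated from the normal data. The rates need not be small.

## 4 Identifiability of Graphs and Anomaly Types

All proofs are in the appendix.

**Equivalent models.** Besides those at sources and sinks, there is exactly one further ambiguity in the anomalies.

**Definition 4.1 (Stems).** An edge $s\to j$ is a *stem* if $s$ has no other neighbour and $j$ has no other parent. Its *invariants* are

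$$
(1-\omega_s)(1-\pi_j),\qquad \omega_s(h_s-N_s),\qquad \pi_j(g_j-N_j).
$$

At a stem, replacing the record of $s$ by an independent baseline value has the same observable effect as replacing the latent value of $j$ by one.

**Theorem 4.2 (Exact identifiability).** *Let $M$ and $M'$ be regular models, and mark the objects of $M'$ by primes. Then $P=P'$ if and only if all of the following hold.*

*(a) $N=N'$. In particular, $G$ and $G'$ are Markov equivalent.*

*(b) $I=I'$, and every active node has the same parents in $G$ and $G'$.*

*(c) We have $\omega_ah_a=\omega'_ah'_a$ unless $a$ is the tail of a stem of $G$, and $\pi_ag_a=\pi'_ag'_a$ unless $a$ is the head of one. At each stem of $G$, the three invariants agree.*

Conditions (a) and (b) make the graphs interventionally Markov equivalent for observational data together with one experiment on each active node [16]. Thus we obtain the orientations that these experiments would give, without labels and despite measurement errors.

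**Corollary 4.3 (The graph).** *If two regular models have the same observed density and, in each of them, every internal node is active, then their DAGs are equal.*

**Corollary 4.4 (Root causes).** *Let two regular models have the same observed density. Suppose that $G$ has no stem, or that all outlier densities of both models have bounded support. Then, in reduced form, they give the same posterior for the anomaly indicators and latent values given $X$. In particular, they have the same Bayes-optimal root cause classifiers.*

**Separating the components.** Call two exponents *similar*, written $H\sim H'$, if $H-H'$ is a sum of univariate functions. Call a variable $a$ *idle* in $H$ if $\partial_a\partial_bH\equiv0$ for all $b\ne a$. An exponent is *full* if it has no idle variable.

The observed density has the form

$$
P=\sum_Z m_ZQ^Z+\sum_ah_a(x_a)F_a(x_{-a}). \tag{1}
$$

Here $Q^Z$ is the latent density when exactly the nodes in $Z$ have mechanistic anomalies, and $m_Z$ is the probability of this pattern with no measurement anomaly. The functions $F_a$ involve integrals over unobserved values, and we assume nothing about their form. Lemma A.2 shows that $P$ nevertheless determines the terms $m_ZQ^Z$ with full exponents. The rest of the proof assigns these terms to nodes and recovers the remaining ones.

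**Hidden confounding.** The separation step needs neither causal sufficiency nor independent root causes. Fix a causal order $1,\dots,d$, and let $X_i^*=f_i(X_1^*,\dots,X^*_{i-1},U_i)$ with arbitrarily dependent noises. Allow any joint law for the anomaly indicators. The indicator vector, the noise vector and the individual outlier draws remain independent. Assume that all $Q^Z$ have densities, so that (1) holds. Here we do not pass to the reduced form.

**Theorem 4.5 (Causal effects under confounding).** *Fix a node $j$, and consider the models just described that satisfy the following.*

*(B1) $m_{\{j\}}>0$, and $m_Y>m_Z$ whenever $Y\subsetneq Z$ and $m_Z>0$.*

*(B2) Each $Q^Z$ with $m_Z>0$ is pure. Among their exponents, the full ones are pairwise dissimilar and include those of $Q^\emptyset$ and $Q^{\{j\}}$.*

*(B3) $g_i\ne Q^\emptyset_i$ for every $i$.*

*Within this class, $P$ determines $Q^\emptyset$, $g_j$, and the law of $X^*$ under $\mathrm{do}(X_j^*=x_j)$ for $g_j$-almost every $x_j$.*

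Condition (B1) holds for independent indicators if $\pi_j>0$ and all mechanistic rates are below $1/2$.

## 5 Examples

**The anomalies supply the orientation.** Reversing the edges of a directed tree to change its root multiplies the mechanisms by univariate functions, which preserves (A1). Clean data therefore cannot locate the root of any tree in our class, however nonlinear it is. If $N$ is Gaussian, every Markov equivalent graph that respects (b) gives a regular model with the same $P$. So the graphical conclusion of Theorem 4.2 cannot be improved.

**The stem ambiguity occurs with Gaussian outliers.** Take the chain $1\to2\to3$ with unit coefficients and standard Gaussian noise, so that $N_2=\mathcal N(0,2)$. Let $\pi_2=1/10$, $g_2=\mathcal N(0,8)$ and $\omega_1=0$. Since $2g_2\ge N_2$, the choice

$$
\pi_2'=1/20,\qquad g_2'=2g_2-N_2,\qquad \omega_1'=1/19,\qquad h_1'=N_1
$$

is valid, and it has the same invariants. Half of the mechanistic anomalies have been traded for sensor errors. This is consistent with [1], where the outlier densities are fixed in advance.

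**Conditions (A3) and (A4) are needed.** If $g_2=N_2$ in this chain, all mechanistic anomalies can be traded away, and the chain can then be reversed. A Gaussian pair with measurement errors can always be reversed.

**Deconfounding.** Let $X_1^*=U$ and $X_2^*=f(X_1^*)+\beta U+\varepsilon$, where $U$ and $\varepsilon$ are independent standard Gaussians, $\beta\neq0$, and $f$ is unbranched and not affine. Clean data determine only $f(x)+\beta x$. The exponents of $Q^\emptyset$ and $Q^{\{1\}}$ have mixed derivatives $f'+\beta$ and $f'/(1+\beta^2)$, which are nonzero and distinct. The other two components are products, so (B2) holds. Under (B1) and (B3), unlabeled anomalies at $X_1^*$ therefore identify $f$.

## 6 Conclusion

We characterized observational equivalence of regular causal models with measurement and mechanistic anomalies. For these models, the graph information, mechanisms and outlier densities that root cause analysis needs are determined by the contaminated distribution itself, up to the ambiguities listed above.

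**Limitations.** We give no estimator and no sample complexity. Unbranched mechanisms can approximate contaminated ones, so uniform guarantees will require a bound on their complexity. Splines, ReLU networks and Student-$t$ noise are not covered. Theorem 4.2 assumes independent hard interventions and no ordinary measurement noise.

**Future Work.** The next question is at what rate the identified quantities can be estimated for mechanisms of bounded complexity. It would also be useful to remove the known order from Theorem 4.5.

## A Appendix

### A.1 Separation of pure components

The first lemma is a form of Borel's theorem. We include the classical Wronskian argument for completeness.

**Lemma A.1.** *Let $E\subset\mathbb C$ be closed and countable. Let $u_1,\dots,u_n$ be holomorphic on $\mathbb C\setminus E$, with $u_i-u_k$ nonconstant for $i\neq k$. Then $e^{u_1},\dots,e^{u_n}$ are linearly independent.*

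*Proof.* Suppose not. Take a shortest relation, divide by one term and absorb the constants. After renaming, $\sum_{i=1}^ne^{u_i}=1$, where the $e^{u_i}$ are linearly independent and the $u_i$ are nonconstant. As $\mathbb C\setminus E$ is connected, independence holds on every nonempty open subset.

We claim that if all $u_i$ are holomorphic in a punctured neighbourhood of a point of the Riemann sphere, then they extend across that point. This suffices. The points of $\mathbb C$ at which some $u_i$ does not extend form a closed countable set. By the claim it has no isolated point, so it is empty by Baire's theorem. The claim at infinity then makes the $u_i$ constant, a contradiction.

To prove the claim, move the point to infinity and write $u_i=\sum_{k\in\mathbb Z}a_{ik}z^k$ on $|z|>1/2$. Put $\mu(r)=3+\sum_i\sum_{k\ge1}|a_{ik}|r^k$. Below, $C$ denotes constants that depend only on the $u_i$.

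Differentiate the relation up to $n-1$ times. Cramer's rule gives $e^{u_i}=D_i/D$, where $D$ and $D_i$ are polynomials in derivatives of $u_1,\dots,u_n$. Here $D\not\equiv0$, since it is the Wronskian of the $e^{u_i}$ divided by their product.

Let $r\ge2$ and $0<\delta\le1$. On $|z|=r$, Cauchy's estimates bound $\log^+|D|$ and $\log^+|D_i|$ by $C\log(\mu(r+\delta)/\delta)$. The circular mean of $\log|D|$ is convex in $\log r$, hence at least $-C\log r$. Moreover,

$$
(\operatorname{Re}u_i)^+\le\log^+|D_i|+\log^+|D|-\log|D|,
$$

and the circular mean of $\operatorname{Re}u_i$ is constant. These facts bound the mean of $|\operatorname{Re}u_i|$, and hence its Fourier coefficients $(a_{ik}r^k+\overline{a_{i,-k}}\,r^{-k})/2$. We obtain

$$
|a_{ik}|r^k\le C\log\big(r\mu(r+\delta)/\delta\big)\qquad(k\ge1). \tag{2}
$$

There are arbitrarily large $s$ with $\mu(s+2/\log\mu(s))\le\mu(s)^2$. Otherwise, iterating $s\mapsto s+2/\log\mu(s)$ would give a bounded sequence along which $\log\mu$ at least doubles at each step.

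For such $s$, take $\delta=1/\log\mu(s)$ and $r=s+\delta$. Multiplying (2) by $(s/r)^k$ and summing gives $\mu(s)\le Cs\log^2(s\mu(s))$. So $\mu(s)\le s^2$ when $s$ is large. Now (2) gives $|a_{ik}|s^k\le C\log s$ for arbitrarily large $s$, and hence $a_{ik}=0$ for all $k\ge1$. ∎

**Lemma A.2 (Separation).** *Let $R_1e^{H_1},\dots,R_ne^{H_n}$ be pure, with pairwise dissimilar exponents. Suppose that*

$$
\sum_iR_ie^{H_i}=\sum_{a\in A}\sum_{k=1}^{n_a}v_{ak}(x_a)F_{ak}(x_{-a}) \tag{3}
$$

*almost everywhere, for measurable $v_{ak}$ and $F_{ak}$. If no $a\in A$ is idle in $H_i$, then $R_i=0$ almost everywhere.*

*Proof.*

**Step 1: One variable against the rest.** Write $x=(t,y)$ with $t$ scalar. Suppose that

$$
\sum_i\sum_{r=1}^{l_i}\alpha_{ir}(t)\beta_{ir}(y)e^{H_i(t,y)}=0
$$

for measurable $\alpha_{ir}$ and $\beta_{ir}$, and that $t$ is not idle in any $H_i-H_k$ with $i\ne k$. We show that every inner sum vanishes.

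Discard those that do, and suppose that some remain. Choose their representations minimal. Then no $\alpha_{ir}$ is null, and for each $i$ the $\beta_{ir}$ are linearly independent modulo null functions. Put $L=\sum_il_i$.

By Fubini's theorem, for almost every $(y_1,\dots,y_L)$ the $L\times L$ matrix with entries $\beta_{ir}(y_m)e^{H_i(t,y_m)}$ is singular on a set of $t$ of positive measure. Its determinant is analytic in $t$ and so vanishes identically. Laplace expansion gives

$$
\sum_\tau\pm\prod_i\det\big[\beta_{ir}(y_m)\big]_{m\in\tau^{-1}(i),\,r\le l_i}\;\exp\sum_mH_{\tau(m)}(t,y_m)=0,
$$

where $\tau$ ranges over the maps on $\{1,\dots,L\}$ with $|\tau^{-1}(i)|=l_i$ for all $i$.

For $\tau\ne\tau'$, consider the $t$-derivative of the difference of the two exponents. It is analytic, and it depends on $y_m$ whenever $\tau(m)\ne\tau'(m)$. It is therefore nonzero almost everywhere. So for almost every $(y_1,\dots,y_L)$, no two exponents differ by a constant in $t$.

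Continue the identity to $\mathbb C$ minus the finitely many exceptional sets. By Lemma A.1, all products of determinants vanish. But each determinant is nonzero on a set of positive measure, by linear independence, and different determinants in a product involve disjoint variables. This is a contradiction.

**Step 2: The case $A=\emptyset$.** Fix a variable $a$, and group $i$ with $k$ if $a$ is idle in $H_i-H_k$. Within a group, $e^{H_i-H_k}$ is a function of $x_a$ times a function of $x_{-a}$. Step 1 with $t=x_a$ thus shows that each group sums to zero. Repeat this inside the groups for every other variable. The final groups consist of similar exponents, so they are singletons.

**Step 3: General $A$.** For each $a$, we may take the $v_{ak}$ linearly independent modulo null functions. The tuples $(\xi_{al})_{l\le n_a}$ for which $[v_{ak}(\xi_{al})]$ is invertible then have positive measure. By Fubini's theorem, we can choose such tuples so that (3) still holds almost everywhere when any coordinates in $A$ are frozen at the chosen points. Change bases so that $v_{ak}(\xi_{al})=\delta_{kl}$, and define

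$$
(\Pi_aF)(x)=\sum_kv_{ak}(x_a)F(\xi_{ak},x_{-a}).
$$

These operators commute, and $\prod_{a\in A}(1-\Pi_a)$ annihilates the right side of (3). On the left, it returns the original sum plus finitely many pure terms. In each new exponent some $a\in A$ is frozen, hence idle. So no new exponent is similar to an $H_i$ in which no $a\in A$ is idle. Collect similar terms and apply Step 2. ∎

### A.2 Proof of Theorem 4.2

A *channel* at node $a$ is a map

$$
(SF)(x)=cF(x)+\nu(x_a)\int F\,dx_a,
$$

where $c>0$, the function $\nu$ is integrable and possibly signed, and $c+\int\nu=1$. Channels at $a$ form a group. The inverse of $(c,\nu)$ is $(1/c,-\nu/c)$, and the identity is the channel with $\nu=0$. Channels at different nodes commute, preserve products of functions of disjoint variables, and satisfy $(\prod_aS_aF)_B=\prod_{a\in B}S_aF_B$.

Each $T_a$ is a channel. Hence $P=P'$ is equivalent to

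$$
Q'=\prod_aS_aQ,\qquad S_a=(T'_a)^{-1}T_a=(c_a,\nu_a). \tag{4}
$$

For $Z\subseteq I$, let $G^Z$ be $G$ without the edges into $Z$. Expanding the product that defines $Q$ gives

$$
Q=\sum_{Z\subseteq I}w_ZQ^Z,\qquad Q^Z=\prod_{j\in Z}g_j\prod_{j\notin Z}p_j,\qquad w_Z=\prod_{j\in Z}\pi_j\prod_{j\in I\setminus Z}(1-\pi_j)>0 .
$$

For a set $J$ of non-sources, put $H_J=\sum_{j\in J}H_j$. Let $H$ be the sum over all non-sources.

**Lemma A.3 (Exponents).** *Assume (A1).*

*(i) The non-idle variables of $H_J$ are exactly those in $\bigcup_{j\in J}\mathrm{fa}(j)$.*

*(ii) If $\sum_{j\in J}\lambda_jH_j\sim0$, then all $\lambda_j=0$.*

*Hence the $Q^Z$ are pure, their exponents $H-H_Z$ are pairwise dissimilar, and the idle variables of $H-H_Z$ are the isolated nodes of $G^Z$.*

*Proof.* Fix a topological order. For (i), variables outside the union are clearly idle. Given $a$ in the union, let $j$ be the last node of $J$ with $a\in\mathrm{fa}(j)$. Put $k=a$ if $a\ne j$, and let $k$ be any parent of $j$ otherwise. No other family in $J$ contains both $k$ and $j$. So $\partial_k\partial_jH_J=\partial_k\partial_jH_j\not\equiv0$.

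For (ii), apply $\partial_k\partial_j$, where $j$ is the last node with $\lambda_j\ne0$ and $k$ is a parent of $j$. ∎

Call $Z\subseteq I$ *visible* if $\nu_a=0$ for every isolated node $a$ of $G^Z$. Define visible subsets of $I'$ in the same way. Subsets of visible sets are visible.

**Lemma A.4 (Matching).** *Assume (4), and (A1) for both models. Put $c=\prod_ac_a$. There is a bijection $Z\mapsto Z'$ between visible sets such that*

$$
H-H_Z\sim H'-H'_{Z'},\qquad Q^Z=Q'^{Z'},\qquad cw_Z=w'_{Z'} .
$$

*Proof.* Expanding (4) writes $Q'-cQ$ as the right side of (3), with $A=\{a:\nu_a\neq0\}$. Each similarity class in $Q'-cQ$ contains at most one term from each model. Similar exponents have the same idle variables. By Lemma A.2, the term of a visible set must therefore cancel against the term of a visible set of the other model. Thus $cw_ZQ^Z=w'_{Z'}Q'^{Z'}$, and integrating gives the claim. ∎

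We call $Z'$ the *partner* of $Z$.

**Lemma A.5 (Rigidity).** *Let $F=\prod_jk_j$ be a latent density satisfying (A1) on a connected DAG with at least three nodes, where sinks may have positive rates. Suppose that adjacent variables are dependent under $F$. If channels $S_a=(c_a,\nu_a)$ satisfy $\prod_aS_aF=F$, then every $S_a$ is the identity.*

*Proof.* Every marginal of $F$ is fixed by the corresponding channels. For an edge between $k$ and $j$, the nonzero function $F_{kj}-F_kF_j$ is therefore fixed by $S_kS_j$. It integrates to zero in each variable, so $S_kS_j$ multiplies it by $c_kc_j$. Hence $c_kc_j=1$ on every edge.

Suppose next that a marginal $F_B$ is itself a latent density satisfying (A1), on a DAG without isolated nodes. Then $(1-\prod_{a\in B}c_a)F_B$ has the form of the right side of (3). Its term without anomalies has a full exponent, so Lemma A.2 gives

$$
\prod_{a\in B}c_a=1. \tag{5}
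$$

Assume that some $c_a=\kappa\ne1$. Then the $c_a$ alternate between $\kappa$ and $1/\kappa$ along edges, so the graph has no triangle. Add the nodes in topological order until a connected component $B_0$ with at least three nodes first appears. Let $j$ be the node just added. The components of $B_0\setminus\{j\}$ are ancestral sets with at most two nodes, and each contains exactly one parent of $j$.

If $j$ has one parent, then $|B_0|=3$, which contradicts (5) for $B=B_0$. If $j$ has $r\ge2$ parents, they are mutually independent and have positive densities. Then (5) applies to $B=\mathrm{fa}(j)$ and gives $c_j^{1-r}=1$, again a contradiction.

Hence all $c_a=1$, and $F_a=c_aF_a+\nu_a$ gives $\nu_a=0$. ∎

*Proof of Theorem 4.2.* Steps 1–5 assume $P=P'$. Step 6 proves the converse.

**Step 1: The baseline.** By (A4), the empty set is visible. Let $Y'$ be its partner, so that $N=Q'^{Y'}$ factorizes over $G'^{Y'}$. Two nodes that are non-adjacent in $G'^{Y'}$ are conditionally independent under $N$ given some set. By faithfulness, they are non-adjacent in $G$.

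Thus the skeleton of $G$ is contained in that of $G'^{Y'}$, and hence in that of $G'$. By symmetry, all three are equal. Active nodes have parents, so $Y'=\emptyset$. This proves (a), and the graphs have the same skeleton and v-structures [17]. It also shows that $H\sim H'$, so partners satisfy $H_Z\sim H'_{Z'}$.

**Step 2: Parents of visible active nodes.** Let $j\in I$, and suppose that $\{j\}$ is visible, with partner $Z'\neq\emptyset$. Pick $i\in Z'$. Let $Y_1$ and $Y_2$ be the partners of $\{i\}$ and $Z'\setminus\{i\}$. Then $H_{Y_1}+H_{Y_2}\sim H_j$ and $Y_1\ne\emptyset$. Lemma A.3(ii) gives $Y_1=\{j\}$, so $Z'=\{i\}$. Lemma A.3(i) then gives $\mathrm{fa}(j)=\mathrm{fa}'(i)$.

If $i\ne j$, then $j$ is a parent of $i$ in $G'$, so its marginal under $Q'^{\{i\}}$ is $N_j$. Its marginal under the equal density $Q^{\{j\}}$ is $g_j$. This contradicts (A3). Hence $i=j$ and $\mathrm{pa}(j)=\mathrm{pa}'(j)$.

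**Step 3: Parents of the other active nodes.** Let $j\in I$, and suppose that $\{j\}$ is not visible. Then $G^{\{j\}}$ has an isolated node $s$. Since $j$ has a child, $s\ne j$. So $s$ is a parent of $j$ with no other neighbour.

*Case 1: $s\to j$ in $G'$.* In both graphs, the other parents of $j$ are exactly the nodes $k$ that form a v-structure $s\to j\leftarrow k$. So the parent sets agree.

*Case 2: $j\to s$ in $G'$.* We show that this is impossible. Now $G'$ has no such v-structure, so $\mathrm{pa}(j)=\{s\}$. In $G'$, the node $s$ is a sink whose only parent is $j$. Therefore

$$
Q_{sj}=(1-\pi_j)N_{sj}+\pi_jN_sg_j,\qquad Q'_{sj}=(Q'_j/N_j)\,N_{sj}.
$$

The density $N_{sj}$ is pure, with a full exponent. Applying Lemma A.2 to $Q'_{sj}=S_sS_jQ_{sj}$ gives $Q'_j/N_j=c_sc_j(1-\pi_j)$. This ratio is constant, so $Q'_j=N_j$. But $Q_j\neq N_j$ by (A3). Hence $\nu_j\neq0$ on a set $U$ of positive measure.

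Let $y$ collect the variables other than $x_s$ and $x_j$. At $x_j=t$ we have $Q=\alpha_t(x_s)\beta_t(y)$, where $\alpha_t=Q_{sj}(\cdot,t)$ and $\beta_t=\prod_{i\neq s,j}k_i$. For fixed $t$, the density $Q'$ is also a function of $x_s$ times a function of $y$. The same then holds for $\prod_{a\ne j}S_a^{-1}Q'=S_jQ$. So for almost every $t$, the function

$$
c_j\,\alpha_t(x_s)\beta_t(y)+\nu_j(t)\,Q_{-j}(x_s,y) \tag{6}
$$

has rank at most one as a kernel in $(x_s,y)$.

Taking $t\in U$ shows that $Q_{-j}$ has finite rank $r\geq1$. Write $Q_{-j}=\sum_{l\le r}\phi_l(x_s)\psi_l(y)$. If $t\in U$, $\alpha_t\notin\operatorname{span}(\phi_l)$ and $\beta_t\notin\operatorname{span}(\psi_l)$, then (6) has rank $r+1\ge2$. So on some $U_1\subseteq U$ of positive measure, either all $\alpha_t$ lie in the first span or all $\beta_t$ lie in the second. Their coordinates in that span are measurable in $t$.

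Thus one of the functions $1_{U_1}(x_j)\alpha_{x_j}(x_s)$ and $1_{U_1}(x_j)\beta_{x_j}(y)$ has the form of the right side of (3), with $A=\{j\}$. Each of them expands into pure terms with dissimilar exponents. In each, the term without anomalies is nonzero, and $x_j$ is not idle in it, because $j$ has both a parent and a child. This contradicts Lemma A.2.

By symmetry, every node of $I\cup I'$ has the same parents in both graphs.

**Step 4: A common graph, and the stems.** Each $j\in I'$ is therefore internal in $G$, and $p_j=p_j'$ by (a). Hence

$$
Q'=N\prod_{j\in I'}\frac{k'_j}{p_j}=\prod_{j\notin I'}p_j\prod_{j\in I'}k'_j. \tag{7}
$$

We may thus give $M'$ the graph $G$ and the mechanisms $p_j$, keeping its rates and outlier densities. Until the end of Step 5, we use only (A1), (A4) and the dependence of adjacent variables under $P$.

Let $s\to j$ be a stem. By (A4), $j$ is internal. As $Q_s=Q'_s=N_s$, we have $\nu_s=(1-c_s)N_s$. Suppose that $c_s\le1$. Then $S_sQ$ is obtained from $Q$ by replacing $k_j$ with

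$$
\hat k_j=c_sk_j+(1-c_s)Q_j .
$$

This is a contaminated version of $p_j$, with rate $1-c_s(1-\pi_j)$.

In $M$, replace $k_j$ by $\hat k_j$ and $T_s$ by $T'_s$. Since $T_s=T'_sS_s$, this preserves $P$ and makes $S_s$ the identity. It preserves the first invariant because $c_s=(1-\omega_s)/(1-\omega'_s)$. It preserves the other two because they equal $P_s-N_s$ and $Q_j-N_j$. If $c_s>1$, modify $M'$ instead. Distinct stems are disjoint, so we can do this at all of them.

**Step 5: Rates and outlier densities.** Apply Lemma A.4 to the modified models. They have the same exponents $H_j$, so every visible set is its own partner. We show that $\pi_jg_j=\pi'_jg'_j$ by induction along a topological order. By symmetry we may assume that $j\in I$, since the claim is trivial if both rates vanish.

We first show that $\{j\}$ is visible. Let $s$ be isolated in $G^{\{j\}}$. If $s$ is the only parent of $j$, then $s\to j$ is a stem, and $\nu_s=0$ by Step 4.

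Otherwise, the set $B$ consisting of $j$ and its ancestors is connected and has at least three nodes. By induction, $F:=Q_{B\setminus\{j\}}\,p_j$ is the same in both models. We have $Q_B=K_jF$ and $Q'_B=K'_jF$, where $K_j$ is the channel $(1-\pi_j,\pi_jg_j)$. By (4), $F$ is fixed by

$$
(K'_j)^{-1}S_jK_j\prod_{a\in B\setminus\{j\}}S_a .
$$

Adjacent variables are dependent under $F$, because channels preserve independence and map $F$ to $P_B$. Lemma A.5 gives $\nu_s=0$.

So $\{j\}$ is visible. Hence $j\in I'$, $Q^{\{j\}}=Q'^{\{j\}}$ and $w_{\{j\}}/w_\emptyset=w'_{\{j\}}/w'_\emptyset$. These give $g_j=g'_j$ and $\pi_j=\pi'_j$, which completes the induction. Thus $Q=Q'$. Lemma A.5, applied to each connected component, now gives $T_a=T'_a$ for all $a$.

Undoing the modifications of Step 4 yields (c). In the original models, (A3) says that a node $j$ is active exactly when $\pi_j(g_j-N_j)\ne0$. So (c) gives $I=I'$, which completes (b).

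**Step 6: The converse.** Assume (a)–(c). By (a) and (b), equation (7) holds, so both latent densities factorize over $G$. At a stem $s\to j$, the variable $x_s$ occurs only in the factor $N_sk_j$. The channel $T_s$ maps this factor to

$$
\big[N_s+\omega_s(h_s-N_s)\big]\big[N_j+\pi_j(g_j-N_j)\big]+(1-\omega_s)(1-\pi_j)(N_{sj}-N_sN_j).
$$

This depends only on $N$ and the invariants. All other factors and channels agree by (c). Hence $P=P'$. ∎

### A.3 Proofs of the corollaries

*Proof of Corollary 4.3.* By (b), the graphs have the same internal nodes and agree on all edges at those nodes. Suppose that $s\to t$ in $G$ and $t\to s$ in $G'$. Then neither node is internal in either graph. By (A4), one of them has a second neighbour $k$. Exchanging the graphs if necessary, assume that it is $t$.

The node $t$ is a sink of $G$ and a source of $G'$, so its edge with $k$ is also reversed. Hence $k$ is not internal. Now $s$ and $k$ are both sources of $G$, so they are non-adjacent. The v-structure $s\to t\leftarrow k$ is then in $G$ but not in $G'$, contradicting (a). ∎

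*Proof of Corollary 4.4.* At a stem $s\to j$, evaluate $\omega_s(h_s-N_s)=\omega'_s(h'_s-N_s)$ outside the supports of $h_s$ and $h'_s$. Since $N_s>0$, this gives $\omega_s=\omega'_s$. The invariants then give $\omega_sh_s=\omega'_sh'_s$ and $\pi_jg_j=\pi'_jg'_j$.

So under either hypothesis all rates agree, and the outlier densities agree wherever the rates are positive. The densities $Q^Z=N\prod_{j\in Z}g_j/p_j$ agree by (a) and (b). Hence the indicators, $X^*$ and $X$ have the same joint law in both models. ∎

### A.4 Proof of Theorem 4.5

Take two models in the class with the same $P$, and subtract their expansions (1). By (B2) and Lemma A.2, they have the same terms $m_ZQ^Z$ with full exponents. Integrating each term separates its weight from its density. It remains to label the terms.

By (B1), the term with the largest weight has density $Q^\emptyset$. For $Z\ne\emptyset$, let $i=\min Z$. The variables before $i$ have the same law under $Q^Z$ as under $Q^\emptyset$, whereas $Q^Z_i=g_i\neq Q^\emptyset_i$ by (B3). So $\min Z$ is the first coordinate whose marginal changes, and it can be read off from the term.

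Among the terms with $\min Z=j$, the one with the largest weight has density $Q^{\{j\}}$, again by (B1). Its $j$-th marginal is $g_j$. The outlier draw is independent of the noises, so conditioning $Q^{\{j\}}$ on $x_j$ gives the law under $\mathrm{do}(X_j^*=x_j)$. ∎

### A.5 Proof of Proposition 3.2

Write $y$ for the child and $x$ for the parents.

In case 1, take $H_j=-\tfrac12(y-f)^2e^{-2\ell}-\ell$. Then $\partial_yH_j=-(y-f)e^{-2\ell}$, which depends on every variable that enters $f$ or $\ell$.

In case 2, put $f=\sum_kf_k$. With mixture means $\theta_i$ and variance $\sigma^2$, there are constants $b_i>0$ such that

$$
p_j=\Big(\sum_ib_i\,e^{\theta_iy/\sigma^2}\prod_ke^{-\theta_if_k(x_k)/\sigma^2}\Big)e^{-(y-f)^2/(2\sigma^2)}.
$$

This is pure, and $\partial_k\partial_yH_j=f_k'/\sigma^2\not\equiv0$.

For the approximation claim, a telescoping sum reduces the problem to approximating one mechanism $p$ in the norm $\mathbb E\int|\cdot|\,dy$. The expectation is over the parents under the target density. Positive continuous mechanisms are dense in this norm, so assume that $p$ is one.

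We use the monotone parametrization of triangular transport maps [18]. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\Psi(y,x)=\Phi^{-1}\big(\int_{-\infty}^yp(t\mid x)\,dt\big)$. Then, for continuous functions $u$ and $v$,

$$
p=\varphi(\Psi)\,e^u,\qquad \Psi(y,x)=v(x)+\int_0^ye^{u(t,x)}\,dt .
$$

Approximate $u$ and $v$ locally uniformly by trigonometric polynomials, chosen so that the approximants of $v$ depend on every parent. Each approximant of $u$ is bounded, so the corresponding $\Psi(\cdot,x)$ is a bijection of $\mathbb R$. The formula therefore defines a mechanism $\tilde p$, and $\log\tilde p$ is entire. These mechanisms converge to $p$ pointwise, and hence in norm by Scheffé's lemma.

Finally, suppose that $\partial_k\partial_y\log\tilde p\equiv0$. Then $\tilde p$ is a function of $(y,x_{-k})$ times a function of $x$, so by normalization it does not depend on $x_k$. This contradicts the choice of $v$. Hence $\tilde p$ satisfies (A1). ∎
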